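# Anthropic Estimation of the Information in Smoothly Tuned Neural Populations From Polynomially Many Gaussian Stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information between a stimulus and $M$ neurons can grow linearly in $M$, and the usual estimates then need exponentially many stimuli. It is shown that for smooth tuning, polynomially many suffice for any fixed accuracy per neuron, and the exponent is determined. The stimulus is standard Gaussian of arbitrary dimension, and the neurons have independent additive Gaussian noise of unit variance. The tuning curves are unknown. On average, they have bounded means and Fisher information at most $J$ per neuron. With $M^\kappa$ independent stimuli, where $\kappa>0$ is not an integer, the minimax error per neuron converges to
$$\tfrac14\log\bigl(1+J/\lceil\kappa\rceil\bigr).$$
A centered anthropic estimate attains this limit with one trial per stimulus, without seeing the stimuli. Revealing the stimuli and the noiseless responses does not improve it. The same limit holds for unnormalized redundancy, and a polynomial upper bound is given for binary spiking neurons. The estimate is not computationally efficient.

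### Index Terms

Anthropic correction; Fisher information; information estimation; minimax risk; neural population; redundancy

## I. Introduction

Mutual information (MI) is a standard measure of how well neurons discriminate stimuli and of how redundant their responses are. Gastpar, Gill, Huth, and Theunissen [1] observed that its estimation is limited by the number $K$ of stimuli that can be tested. The plug-in estimate never exceeds $\log K$, while the information in $M$ neurons can be proportional to $M$. Their remedy, the anthropic correction, scores the responses to each stimulus against a distribution estimated without that stimulus. They proved that its bias is nonnegative, but did not bound its size. This left open how many stimuli it takes to measure the information of a large population to a given accuracy per neuron.

Later work has mostly confirmed the difficulty. The two estimates of [1] reappear among the variational bounds of [2]. Without assumptions on the distribution, a high-confidence lower bound on MI cannot exceed $O(\log K)$ [3]. Optimal discrete entropy estimators save only a factor logarithmic in the alphabet size [4]. For additive Gaussian noise, Goldfeld *et al.* [5] bound the plug-in error by $e^{O(M)}/\sqrt K$ and show that a fixed additive error requires exponentially many samples for general signal distributions. Fisher information approximates MI when the stimulus has low dimension [6], but MI then grows only logarithmically in $M$. Monte Carlo methods handle large populations for a given discrete stimulus set [7].

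In this paper, we answer the question for Gaussian stimuli and neurons with bounded average Fisher information. In the Gaussian noise model, the number of stimuli needed for an error of $\varepsilon$ nats per neuron is
$$K=M^{\lfloor J/(e^{4\varepsilon}-1)\rfloor+o(1)},\tag{1}$$
provided that $J/(e^{4\varepsilon}-1)$ is not an integer. The model includes the motivating example of [1], in which each neuron encodes its own stimulus component.

If the stimuli are observed and have dimension $d$, one can fit tuning curves of degree $r$ from about $d^r$ stimuli. This is the low-degree method [8], and it produces staircase learning curves in regression [9]. We show that for information estimation, $M$ can take the place of $d$, however large $d$ is. We also show that no method improves on the resulting staircase.

The upper bound rests on a dimension reduction for whole response distributions. Random projections were used in [10] to preserve correlations between Gaussian polynomials, whereas we preserve a joint law in relative entropy. Our construction combines a sparse regression codebook [11], stagewise channel simulation [12], and the Föllmer process [13] with a leave-one-out selection rule. The lower bound uses moment matching, as in [4], on many weak components of the tuning curves.

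Section II defines the estimate and states its properties. Sections III and IV treat spiking neurons and redundancy. The proofs are in the appendices.

### A. Notation

Logarithms are natural, $\mathbb D$ is relative entropy, and $\mathrm{TV}$ is total variation distance. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\gamma$ for a standard Gaussian law. Limits are taken as $M\to\infty$. Error terms are uniform over the populations considered and over the stimulus dimension.

## II. Anthropic Estimation of Population Information

Let $S\sim\mathcal N(0,I_d)$ be the stimulus and
$$R=f(S)+Z,\qquad Z\sim\mathcal N(0,I_M),\tag{2}$$
the response, with $Z$ independent of $S$. The trace of the Fisher information matrix at $s$ is $\|\nabla f(s)\|_F^2$. Let $\mathcal F_M(J)$ consist of all weakly differentiable $f:\mathbb R^d\to\mathbb R^M$, for all $d$, such that
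$$\mathbb E\|\nabla f(S)\|_F^2\le JM,\qquad |\mathbb Ef(S)|^2\le M.\tag{3}$$
The task is to estimate $I=I(S;R)$ from the responses $R_1,\dots,R_K$ to independent stimuli $S_1,\dots,S_K$.

We take densities with respect to $(2\pi)^{-M/2}dy$. Then $p(y|s)\le1$, and $I=H-M/2$, where $H=\mathbb E[-\log p(R)]$.

### Definition 1

For a finite list $\mathcal Q$ of positive densities, the sequential anthropic estimate is $\hat I=\hat H-M/2$, where
$$\hat H=-\frac1K\sum_{k=1}^K\log\hat p_k(R_k),\qquad 
\hat p_k(y)=\frac{\sum_{Q\in\mathcal Q}Q(y)\prod_{j<k}Q(R_j)}{\sum_{Q\in\mathcal Q}\prod_{j<k}Q(R_j)}.\tag{4}$$

As in [1], each response is scored by a distribution fitted without it. Here that distribution is a mixture of models rather than of observed response distributions.

### A. Basic Properties

The following is the familiar bound for mixture codes; see, e.g., [14].

**Lemma 1:** Let $Q^*\in\mathcal Q$ satisfy $\mathbb D(p\|Q^*)\le\beta$.

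1. The bias satisfies $0\le\mathbb E\hat H-H\le\beta+K^{-1}\log|\mathcal Q|$.
2. If $\log p(R)$ and $\log Q^*(R)$ have standard deviation at most $\sigma$, the expected distance from $\hat H$ to $[H,H+\beta]$ is at most
$$\frac{1+\log|\mathcal Q|}{K}+\frac{2\sigma}{\sqrt K}.$$

Appendix I contains the short proof. It remains to find a small list that serves every population, in every dimension.

### B. Bias Properties for Polynomial $K$

Fix $\eta\in(0,1)$ and put $T=\lceil M^{1+6\eta}\rceil$, $b=\lceil M^\eta\rceil$, and $\tau=M^{-\eta}$. Given independent vectors $G_{ij}\sim\mathcal N(0,I_d)$, define
$$s_G(c)=\frac1{\sqrt T}\sum_{i=1}^TG_{i,c_i},\qquad c\in\{1,\dots,b\}^T.$$
These points span at most $bT=O(M^{1+7\eta})$ dimensions. The next lemma shows that they can stand in for the entire stimulus ensemble. Write $S=\sqrt{1-\tau}\,S'+\sqrt\tau\,S''$ with $S',S''$ independent and standard Gaussian.

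**Lemma 2:** Let $p(y|s)$ and $Q(y|s)$ be any two channels and $Q_0(y)$ a density, all bounded by one with respect to a common measure. Let $R\sim p(\cdot|S)$ and suppose that $\mathbb E\log^2Q_0(R)\le C_0M^2$. Put
$$Q_G(y)=\tfrac12Q_0(y)+\tfrac12b^{-T}\sum_cQ\bigl(y|s_G(c)\bigr).\tag{5}$$
Then
$$\mathbb E_G\,\mathbb D(p\|Q_G)\le\mathbb E\,\mathbb D\bigl(p(\cdot|S)\,\|\,Q(\cdot|S')\bigr)+o(M),\tag{6}$$
where the error term depends only on $M$, $\eta$, and $C_0$.

**Theorem 1:** Fix $J,\kappa>0$, and let $K=\lceil M^\kappa\rceil$ and $\delta=J/\lceil\kappa\rceil$. There is a list $\mathcal Q$, depending only on $M,J,\kappa$, such that for every $f\in\mathcal F_M(J)$,
$$0\le\mathbb E\hat I-I\le\tfrac M2\log(1+\delta)+o(M)\tag{7}$$
and
$$\mathbb E\bigl|\hat I-\tfrac M4\log(1+\delta)-I\bigr|\le\tfrac M4\log(1+\delta)+o(M).\tag{8}$$

Both statements are proved in Appendix II.

**Remark 1:** The estimate does not use the stimuli. It therefore applies when the physical stimulus is $\Phi(S)$ for an unknown generator $\Phi$, provided that $f\circ\Phi$ satisfies (3). For continuously differentiable tuning, a $\lambda$-Lipschitz generator multiplies the Fisher budget by at most $\lambda^2$.

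### C. The Minimax Error

Define
$$\mathcal E(M,K)=\inf_{\tilde I}\ \sup_{f\in\mathcal F_M(J)}\frac1M\,\mathbb E|\tilde I-I|,$$
where $\tilde I$ ranges over estimates based on $R_1,\dots,R_K$. Define $\mathcal E^*(M,K)$ in the same way for possibly randomized estimates based on the pairs $(S_k,f(S_k))$. This corresponds to known stimuli and infinitely many trials, so $\mathcal E^*\le\mathcal E$.

**Theorem 2:** For every $J>0$ and every noninteger $\kappa>0$,
$$\lim_{M\to\infty}\mathcal E(M,\lceil M^\kappa\rceil)=\lim_{M\to\infty}\mathcal E^*(M,\lceil M^\kappa\rceil)=\frac14\log\Bigl(1+\frac J{\lceil\kappa\rceil}\Bigr).\tag{9}$$

The lower bound is proved in Appendix III. Since the minimax error is nonincreasing in $K$, (9) implies (1).

**Remark 2:** The bias in (7) is also optimal. For noninteger $\kappa$, any estimate with nonnegative bias and second moment $O(M^2)$ throughout $\mathcal F_M(J)$ has worst-case bias at least $\frac M2\log(1+\delta)-o(M)$.

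### D. Illustration

Take $d=M$ and $f(s)=\sqrt J\,s$, so that $I=\frac M2\log(1+J)$. Suppose that $K\ge2$, $\log K=o(M)$, and the conditional distributions are known exactly. The plug-in estimate is then $o(M)$.

For $j\ne k$, the variable $|R_k-f(S_j)|^2$ is $1+2J$ times a chi-square with $M$ degrees of freedom. It equals $(1+2J)M+o(M)$ uniformly in $j$, in mean. The full anthropic correction of [1] therefore has mean $JM+o(M)$: it grows linearly, but with the wrong slope. By contrast, Theorem 1 gives any prescribed accuracy per neuron with polynomial $K$.

## III. Application I: Information Estimation for Spiking Neurons

Lemma 2 does not require Gaussian noise. Suppose that $R_1,\dots,R_K$ take values in $\{0,1\}^M$, and that the neurons are conditionally independent given the Gaussian stimulus. Write the firing probability of neuron $m$ as $\sin^2(f_m(s)/2)$, with $f_m(s)\in[0,\pi]$. The trace of the Fisher information is again $\|\nabla f(s)\|_F^2$.

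The noise entropy is now unknown, so we allow $n$ trials per stimulus. We compute $\hat H$ from the first trials. From it we subtract the plug-in noise entropies of the single neurons, summed over neurons and averaged over stimuli.

**Theorem 3:** Suppose that $\mathbb E\|\nabla f(S)\|_F^2\le JM$, $K=\lceil M^\kappa\rceil$, and $\delta=J/\lceil\kappa\rceil\le1/4$. For a list depending only on $M,J,\kappa$, this estimate has nonnegative bias and
$$\frac1M\,\mathbb E|\hat I-I|\le C\delta\log\frac1\delta+\frac1n+o(1),$$
where $C$ is an absolute constant.

See Appendix IV for the proof.

## IV. Application II: Redundancy Estimation

Return to model (2), and let $I_\Sigma$ be the sum of the $M$ single-neuron informations. The redundancy measure of [1] is $r'=(I_\Sigma-I)/I_\Sigma$.

**Theorem 4:** If $K\to\infty$, then $I_\Sigma$ can be estimated from $R_1,\dots,R_K$ with mean error $o(M)$, uniformly over $\mathcal F_M(J)$. Consequently, Theorem 2 also holds with $I_\Sigma-I$ in place of $I$.

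This is proved in Appendix IV. On populations with $I_\Sigma\ge cM$, the ratio of the two estimates, clipped to $[0,1]$, therefore estimates $r'$ from $\lceil M^\kappa\rceil$ stimuli with mean error at most
$$\frac1{4c}\log\Bigl(1+\frac J{\lceil\kappa\rceil}\Bigr)+o(1).$$

## V. Concluding Remarks

For smoothly tuned neurons driven by Gaussian stimuli, information per neuron can be measured with polynomially many stimuli. In the Gaussian noise model, the limiting worst-case error falls only when $K$ passes an integer power of $M$. Repeated trials and knowledge of the stimuli do not lower it.

The results are asymptotic, and the lower bound is a worst case over the stimulus dimension. We have not determined the limit at integer $\kappa$ or the exact constant for spiking neurons. Adaptively chosen stimuli and unknown noise correlations are not covered. The lists are far too large to enumerate, so the results concern the amount of data needed and do not provide a practical algorithm.

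## Appendix I: Proof of Lemma 1

Let $\bar Q=|\mathcal Q|^{-1}\sum_QQ^{\otimes K}$. The sum in (4) telescopes to $K\hat H=-\log\bar Q(R_1,\dots,R_K)$. Hence $K(\mathbb E\hat H-H)=\mathbb D(p^{\otimes K}\|\bar Q)\ge0$. Also,
$$\hat H\le-\frac1K\sum_k\log Q^*(R_k)+\frac{\log|\mathcal Q|}K,$$
which proves part 1. In the other direction,
$$\hat H=-\frac1K\sum_k\log p(R_k)-\frac1K\log\frac{\bar Q}{p^{\otimes K}}.$$
The last logarithm has positive part of mean at most one, because $\log_+x\le x$. Each of the two empirical averages has standard deviation at most $\sigma/\sqrt K$. Part 2 follows. ∎

## Appendix II: Proofs of Lemma 2 and Theorem 1

Put $A=M^{1+\eta}$. Call a quantity *negligible* if it decays faster than every power of $M$, uniformly in all objects other than $\eta$.

**Lemma 3:** Let $L\le e^A$ be a probability density with respect to $\gamma$. Let $\nu$ be the law of Brownian motion $(B_t)_{t\le1}$ in $\mathbb R^d$, reweighted by $L(B_1)$. There is a randomized choice of $c$, given $G$, such that:

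1. the law of $s_G(c)$ is at negligible total variation distance from that of $B_{1-\tau}/\sqrt{1-\tau}$ under $\nu$;
2. $\mathbb E_G\,\mathbb D(P_{c|G}\|\mathrm{uniform})\le(1+o(1))\,\mathbb D(L\gamma\|\gamma)+o(1)$.

### Proof

Let $L_t(x)=\mathbb EL(x+B_{1-t})$ and $h=(1-\tau)/T$. Under $\nu$, the process at times $0,h,\dots,Th$ is a Markov chain. From state $x$ at time $t-h$ it moves to $x+\sqrt h\,\xi$, where $\xi$ has density
$$w(\xi)=L_t(x+\sqrt h\,\xi)/L_{t-h}(x)$$
with respect to $\gamma$. Put $\psi(z)=z\log z-z+1$. By the chain rule and data processing,
$$\mathbb E_\nu\sum_{\text{steps}}\int\psi(w)\,d\gamma\le\mathbb D(L\gamma\|\gamma).\tag{10}$$

*Each step is nearly Gaussian.* Let $u_t=A-\log L_t>0$. The vector $\sqrt{1-t}\,\nabla\log L_t(x)$ is the mean of a law whose density with respect to $\gamma$ is at most $e^{u_t(x)}$. The squared mean of any law is at most twice its divergence from $\gamma$. Thus $|\nabla u_t|^2\le2u_t/\tau$ for $t\le1-\tau$.

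It follows that $Y(\xi)=u_t(x+\sqrt h\,\xi)^{1/2}$ is $\ell$-Lipschitz, with $\ell^2=h/(2\tau)$. Under $\gamma$, write $Y=\mu+\zeta$ with $\mu=\mathbb EY$. By Gaussian concentration, $\mathbb Ee^{z\zeta}\le e^{z^2\ell^2/2}$ for all real $z$.

Call the state *good* if $L_{t-h}(x)\ge e^{-A}$. Under $\nu$, each state fails to be good with probability at most $e^{-A}$. At a good state,
$$e^{-2A}\le\mathbb Ee^{-Y^2}\le e^{-\mu^2/4}+e^{-\mu^2/(8\ell^2)}\le2e^{-\mu^2/4}.$$
Hence $\mu^2\le12A$ and $\mu^2\ell^2=O(M^{-4\eta})$. Now
$$w=\frac{e^{-2\mu\zeta-\zeta^2}}{\mathbb Ee^{-2\mu\zeta-\zeta^2}}.$$
The denominator lies between $e^{-\ell^2}$ and $e^{2\mu^2\ell^2}$, and $\int w^2d\gamma\le2$ for large $M$. The event $|\zeta|\le\ell M^{\eta/2}$ fails with negligible probability, and on it $|w-1|\le M^{-\eta}$.

Clip $w$ to $[1-M^{-\eta},1+M^{-\eta}]$ and renormalize to obtain a density $\tilde w$. By Cauchy–Schwarz, clipping changes $w$ negligibly in $L^1(\gamma)$. Clipping does not increase $\psi(w)$. Therefore $\int|w-\tilde w|\,d\gamma$ is negligible, $|\tilde w-1|\le2M^{-\eta}$, and $\int\psi(\tilde w)\,d\gamma$ exceeds $\int\psi(w)\,d\gamma$ at most negligibly.

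At other states put $\tilde w=1$. Coupling step by step shows that the chains driven by $w$ and $\tilde w$ are at negligible total variation distance.

*Leave-one-out selection.* At step $i$, use the density $\tilde w$ of the current state to choose $c_i=j$ with probability
$$\pi_j=\frac1b\Bigl(1+\tilde w(G_{ij})-\frac1{b-1}\sum_{l\ne j}\tilde w(G_{il})\Bigr),\tag{11}$$
and move by $\sqrt h\,G_{ij}$. For large $M$, these numbers are nonnegative, and they sum to one. The candidates are independent of the current state, and $\mathbb E[b\pi_j\mid G_{ij}]=\tilde w(G_{ij})$. The chosen vector thus has density exactly $\tilde w$. This proves part 1.

Given the state, the expected divergence of $\pi$ from the uniform law is $\mathbb E\psi(b\pi_1)$. We have
$$\mathbb E(b\pi_1-1)^2=\frac b{b-1}\int(\tilde w-1)^2d\gamma,$$
and $\psi(z)\sim(z-1)^2/2$ as $z\to1$. Hence $\mathbb E\psi(b\pi_1)\le(1+o(1))\int\psi(\tilde w)\,d\gamma$.

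Sum over the steps. Each term is at most one, so replacing the $\tilde w$-chain by the $w$-chain changes the expected sum negligibly. The chain rule and (10) give part 2. ∎

### Proof of Lemma 2

Put $\tilde Q(y|s)=\frac12Q_0(y)+\frac12Q(y|s)$ and $\Xi(y)=\log(2/Q_0(y))$, so that $0\le-\log\tilde Q\le\Xi$. Since $p(y|s)\le1$, we have $I\le H\le\mathbb E\,\Xi(R)=O(M)$.

If $p(y)\ge e^{-A}$, apply Lemma 3 to the posterior density $L=p(y|\cdot)/p(y)$. The Gibbs variational inequality gives
$$-\log Q_G(y)\le\mathbb D(P_{c|G}\|\mathrm{uniform})+\mathbb E\bigl[-\log\tilde Q(y|s_G(c))\mid G\bigr].$$
Averaging over $G$ yields
$$\mathbb E_G[-\log Q_G(y)]\le(1+o(1))\,\mathbb D(P_{S|y}\|\gamma)+\mathbb E\bigl[-\log\tilde Q(y|S')\mid R=y\bigr]+o(1)\,\Xi(y).$$

The remaining responses have probability at most $H/A=O(M^{-\eta})$. There we use $-\log Q_G\le\Xi$, which contributes $o(M)$ by Cauchy–Schwarz. Thus
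$$\mathbb E_G\mathbb E[-\log Q_G(R)]\le I+\mathbb E[-\log Q(R|S')]+o(M).$$
Subtracting $H=I+\mathbb E[-\log p(R|S)]$ proves (6). ∎

### Proof of Theorem 1

Let $q=\lceil\kappa\rceil$, and choose $\eta$ with $(q-1)(1+7\eta)<\kappa$. Take $Q_0=\sum_{j\ge1}2^{-j}\mathcal N(0,2^jI_M)$. Keeping a term with $2^j$ comparable to $2+|y|^2/M$ shows that
$$0\le-\log Q_0(y)\le CM\log(e+|y|^2/M).\tag{12}$$
The Gaussian Poincaré inequality gives $\mathbb E|f(S)|^2\le(1+J)M$, so $\mathbb E\log^2Q_0(R)=O(M^2)$. The same holds for $\log p(R)$, because $p\le1$ and $\mathbb P(p(R)<e^{-z}Q_0(R))\le e^{-z}$.

*Approximation.* Decompose $f=\sum_lf^{(l)}$ by Hermite degree, so that $\sum_ll\,\mathbb E|f^{(l)}|^2\le JM$. Put $g=\sum_{l<q}f^{(l)}$. By orthogonality,
$$\mathbb E|f(S)-g(S')|^2=\sum_{l\ge q}\mathbb E|f^{(l)}|^2+\sum_{l<q}2\bigl(1-(1-\tau)^{l/2}\bigr)\mathbb E|f^{(l)}|^2\le(\delta+2\tau J)M.\tag{13}$$
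For $Q(\cdot|s)=\mathcal N(g(s),(1+\delta)I_M)$, the expected divergence on the right of (6) equals
$$\frac M2\log(1+\delta)+\frac{M+\mathbb E|f(S)-g(S')|^2}{2(1+\delta)}-\frac M2\le\frac M2\log(1+\delta)+o(M).$$

Let $v_G(c)=g(s_G(c))$. Each $s_G(c)$ is standard Gaussian, so the average of $|v_G(c)|^2$ over $c$ is at most $M^2$ with probability at least $1-(1+J)/M$. Divergences are nonnegative. Hence some $G$ has this property and also satisfies
$$\mathbb D(p\|Q_G)\le\tfrac M2\log(1+\delta)+o(M).\tag{14}$$

*The list.* Every coordinate of $v_G$ lies in the space $\mathcal V$ of polynomials of degree below $q$ in the indicators $1\{c_i=j\}$. This space does not depend on $d$, $f$, or $G$, and has dimension $V\le(bT+1)^{q-1}$. It is invariant under a group acting transitively on the indices $c$. The squares of an orthonormal basis for the uniform law therefore sum to $V$ at every $c$. It follows that $\max_c|v_G(c)|\le M\sqrt V$.

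Take an $M^{-1/2}$-net of the ball of radius $M\sqrt V$ in $\mathcal V^M$, in the norm $\max_c|v(c)|$. For each net point $v$, include in $\mathcal Q$ the density
$$\tfrac12Q_0+\tfrac12b^{-T}\sum_c\mathcal N\bigl(v(c),(1+\delta)(1+1/M)I_M\bigr).$$
The volume bound gives $\log|\mathcal Q|=O(MV\log M)=o(MK)$.

For variances $a<a'$, the supremum of the density ratio of $\mathcal N(x,aI_M)$ to $\mathcal N(x',a'I_M)$ is
$$(a'/a)^{M/2}\exp\frac{|x-x'|^2}{2(a'-a)}.$$
Hence some $Q^*\in\mathcal Q$ satisfies $Q_G\le eQ^*$ pointwise, and (14) holds for $Q^*$. Since $Q_0/2\le Q^*\le1$, Lemma 1 applies with $\sigma=O(M)$. Its two parts give (7) and (8). ∎

## Appendix III: Proof of Theorem 2

The upper bound is (8). For the lower bound, we first show that the strength of one weak component can be hidden by moment matching. For a vector $w$, let $D_w$ be the diagonal matrix with diagonal $w$.

**Lemma 4:** There are absolute constants $c,C>0$ with the following property. Let $\Delta$ be a symmetric $K\times K$ matrix with zero diagonal and entries bounded in absolute value by $\rho$. Suppose that
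$$K\le2^M,\qquad t\|\Delta\|\le\tfrac18,\qquad u:=Mt^2K\rho^2\le c.$$
Draw uniform signs $\sigma\in\{\pm1\}^K$, and then $M$ independent vectors from $\mathcal N(0,I_K+aD_\sigma\Delta D_\sigma)$. Let $P_a$ be the law of these vectors. If two laws for $a$ on $[0,a_*]\subset[0,t]$ share their first $L$ moments, the corresponding mixtures of $P_a$ are within $C(a_*/t)^{L+1}$ in total variation.

### Proof

Let $\ell_a=dP_a/d\gamma$. Its Hermite generating function is
$$\mathbb E_\sigma\exp\Bigl(\frac a2\sum_my_m^TD_\sigma\Delta D_\sigma y_m\Bigr).$$
Hence $\ell_a=\sum_l(a/t)^lh_l$, where $h_l$ is the component of $\ell_t$ of Hermite degree $2l$. By orthogonality, the two mixtures differ in $L^2(\gamma)$ by at most $(a_*/t)^{L+1}\|\ell_t\|_2$. It suffices to bound $\|\ell_t\|_2$.

Let $w$ be a vector of uniform signs, and put $F(w)=-M\log\det(I_K-t\Delta D_w)$. Gaussian integration and Cauchy–Schwarz give
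$$\|\ell_t\|_2^2=\mathbb E\det\bigl(I_K-t^2(\Delta D_w)^2\bigr)^{-M/2}=\mathbb Ee^{(F(w)+F(-w))/2}\le\mathbb Ee^F.\tag{15}$$
Let $\nabla_kF$ be half the difference between the values of $F$ at $w_k=1$ and $w_k=-1$. Put $\Lambda=(\sum_k(\nabla_kF)^2)^{1/2}$.

*Typical size.* We have $F=M\sum_{l\ge2}t^lX_l/l$, where $X_l=\operatorname{tr}(\Delta D_w)^l$. Every monomial in $w$ has nonnegative mean, so
$$\mathbb EX_l^2\le\rho^{2l}\,\mathbb E\Bigl(\sum_kw_k\Bigr)^{2l}\le(lK\rho^2)^l.$$
For $2\le l\le M$, this gives $Mt^l\|X_l\|_2\le M(lu/M)^{l/2}\le lu^{l/2}$. For $l>M$, use $Mt^l|X_l|\le MK8^{-l}$. Thus $\sum_lMt^l\|X_l\|_2\le C$.

Since $X_l$ has degree at most $l$, we have $\sum_k\mathbb E(\nabla_kX_l)^2\le l\,\mathbb EX_l^2$. Therefore
$$|\mathbb EF|\le C,\qquad\mathbb E\Lambda\le C.\tag{16}$$

*Second differences.* For $w\in[-1,1]^K$, let $B=(I_K-t\Delta D_w)^{-1}\Delta$. This matrix is symmetric, $t\|B\|\le1/7$, and each column has squared norm at most $(8/7)^2K\rho^2$. Differentiation gives
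$$\partial_k\partial_lF=Mt^2B_{kl}^2,\qquad\partial_kB_{kl}=tB_{kk}B_{kl}.$$
Varying $w_k$ and $w_l$ over $[-1,1]$ thus changes $B_{kl}^2$ by a factor of at most $e^{8/7}<4$. For $k\ne l$, the difference $\nabla_k\nabla_lF$ is the average of $\partial_k\partial_lF$ over this square. So
$$0\le\nabla_k\nabla_lF(w)\le4Mt^2B_{kl}(w)^2.$$
The symmetric matrix $(\nabla_k\nabla_lF)$ has zero diagonal and row sums at most $6u$. Its operator norm is therefore at most $6u$.

Let $w^k$ denote $w$ with sign $k$ flipped. Pairing $\nabla F(w)-\nabla F(w^k)$ with the unit vector along $\nabla F(w)$ shows that
$$\sum_k\bigl(\Lambda(w)-\Lambda(w^k)\bigr)_+^2\le144u^2.\tag{17}$$

*Concentration.* For a function $X$ of uniform signs, put $V_+=\frac12\sum_k(X(w)-X(w^k))_+^2$. The exponential Efron–Stein inequality [15, Th. 2 and Cor. 3] gives two facts. First, $\mathbb Ee^{X-\mathbb EX}\le\mathbb Ee^{2V_+}$. Second, if $V_+\le v$ everywhere, then $\mathbb P(X>\mathbb EX+z)\le e^{-z^2/(4v)}$.

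For $X=F$ we have $V_+\le2\Lambda^2$, so $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{4\Lambda^2}$. For $X=\Lambda$, (17) gives
$$\mathbb P(\Lambda>\mathbb E\Lambda+z)\le e^{-z^2/(288u^2)}.$$
With (16), these bounds show that $\mathbb Ee^F\le C$ when $c$ is small. ∎

### Construction of the Priors

Let $q=\lceil\kappa\rceil>\kappa$ and $\eta=(q-\kappa)/3$, and fix an integer $L>1/\eta$. Fix $0<\delta_0<\delta=J/q$. Choose an integer $b\ge3$ and $\theta\in(0,1/4)$ such that
$$\delta_0\Bigl(q+\frac1{b-2}\Bigr)+3\theta<J.\tag{18}$$
These constants stay fixed as $M\to\infty$.

There are finitely supported laws $\pi_0,\pi_1$ on $[0,\infty)$ that share their first $L$ moments, have mean $\theta$, and satisfy
$$\pi_0(\{0\})\ge1-\theta^2,\qquad\pi_1(\{\theta\})\ge1-\theta.\tag{19}$$
To construct them, take the nodes $\lambda_1=1/\theta$ and $\lambda_i=iA$ for $2\le i\le L$. Let $e_i$ be the Lagrange basis polynomials for these nodes, evaluated at $\theta$. As $A\to\infty$, we have $e_1\to1$ and $e_i\to0$ for $i\ge2$.

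Let $\mu_0$ have masses $(e_i)_+$ at $\lambda_i$. Let $\mu_1$ have mass one at $\theta$ and masses $(-e_i)_+$ at $\lambda_i$. These measures agree on polynomials of degree below $L$. Normalize them, put $\pi_i(d\lambda)=(\theta/\lambda)\mu_i(d\lambda)$, and place the remaining mass at zero. For large $A$, all the stated properties hold.

Let $N=\lfloor\delta_0M/\theta\rfloor$ and $d_1=\lceil M/\log M\rceil$. Divide the stimulus into $q-1$ blocks of size $d_1$, $N$ blocks of size $b$, and one block $S_0$ of size $M$. Let $x_1,\dots,x_{q-1}$ and $z_1,\dots,z_N$ be the blocks of the first two kinds, normalized to unit length. Put $\phi=x_1\otimes\cdots\otimes x_{q-1}$, with $\phi=1$ if $q=1$.

Under prior $i\in\{0,1\}$, draw $Ma_1,\dots,Ma_N$ independently from $\pi_i$. Draw independent matrices $W_j$ with $M$ rows and standard Gaussian entries. With $v=\delta_0+3\theta$, set
$$f(S)=\sum_{j=1}^N\sqrt{a_j}\,W_j(\phi\otimes z_j)+\Bigl(v-\sum_ja_j\Bigr)_+^{1/2}S_0.\tag{20}$$
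By Hoeffding's inequality, $\sum_ja_j\to\delta_0$ in probability, and $\sum_ja_j\le\delta_0+\theta$ except with probability $e^{-\Omega(M)}$. This remains true if some strengths are drawn from $\pi_0$ and the others from $\pi_1$.

For every draw, $\mathbb Ef(S)=0$. The normalization map on a Gaussian block of size $r\ge3$ has mean squared gradient $(r-1)/(r-2)$. Given the strengths, the contributions of the first sum in (20) to the Fisher informations of the neurons are i.i.d. nonnegative Gaussian quadratic forms. Each has variance at most twice its squared mean.

Hence $M^{-1}\mathbb E_S\|\nabla f\|_F^2$ converges in probability to the left side of (18). So $f\in\mathcal F_M(J)$ with probability $1-o(1)$. We replace $f$ by zero otherwise, which changes the data laws below by $o(1)$ in total variation.

### The Priors Are Indistinguishable

Consider first the data $f(S_1),\dots,f(S_K)$ alone. Let $\Gamma$ be the Gram matrix of the $K$ vectors $\phi$. With probability $1-o(1)$,
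$$\max_{k\ne l}\Gamma_{kl}^2\le M^{1-q+o(1)},\qquad\|\Gamma\|\le M^{\kappa-q+1+o(1)}.\tag{21}$$
The first bound follows from spherical concentration and a union bound. For the second, the vectors $\phi$ are independent unit vectors with second-moment matrix $d_1^{1-q}$ times the identity. The matrix Chernoff bound [16] therefore gives $\|\Gamma\|=O(Kd_1^{1-q}+\log M)$ with high probability. Condition on vectors satisfying (21).

Let $I_K+\Delta_j$ be the Gram matrix of the $K$ vectors $\phi\otimes z_j$. It is the entrywise product of $\Gamma$ and a correlation matrix. Thus $\Delta_j$ has zero diagonal, $\Delta_j\succeq-I_K$, $\|\Delta_j\|\le\|\Gamma\|$, and $|(\Delta_j)_{kl}|\le|\Gamma_{kl}|$.

Given the strengths and all the normalized blocks, and provided that $\sum_ja_j\le v$, the $M$ neurons yield independent vectors with law
$$\mathcal N\Bigl(0,\;vI_K+\sum_ja_j\Delta_j\Bigr).$$

Change the law of the strengths from $\pi_0$ to $\pi_1$ one index at a time. At index $j$, condition on the other strengths and their blocks, and on the $K$ values of $z_j$ up to sign. Then $\Delta_j=D_\sigma\Delta D_\sigma$ for a fixed $\Delta$ and uniform signs $\sigma$. Except with probability $e^{-\Omega(M)}$, the matrix
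$$(v-\theta)I_K+\sum_{i\ne j}a_i\Delta_i$$
is positive semidefinite and the total strength is at most $v$ for every value of $a_j$. The data are then $\sqrt\theta$ times a draw from $P_{a_j/\theta}$, plus independent noise whose law does not depend on $a_j$.

Take $t=M^{\eta-1}$. By (21), $t\|\Delta\|\to0$ and $u\le M^{-\eta+o(1)}$, while $a_*=O(1/M)$. Lemma 4 and the triangle inequality bound the total variation distance between the two data laws by
$$N\bigl(O(M^{-\eta(L+1)})+e^{-\Omega(M)}\bigr)+o(1)=o(1).\tag{22}$$

To hide the stimuli, replace $f(s)$ by $f(Us)$, where $s\in\mathbb R^d$ and $U$ is a uniformly random matrix with orthonormal rows. This preserves $I$ and (3). Let $\mathbf S$ be the $d\times K$ stimulus matrix. Given $\mathbf S$, the matrix $U\mathbf S$ is distributed as a fixed-size corner of a Haar orthogonal matrix, multiplied by $(\mathbf S^T\mathbf S)^{1/2}$.

As $d\to\infty$ with $M$ fixed, $\sqrt d$ times this corner converges in total variation to a standard Gaussian matrix [17], and $\mathbf S^T\mathbf S/d\to I_K$. Thus $\mathbf S$ and $U\mathbf S$ are asymptotically independent in total variation. For $d$ large enough, (22) holds for the pairs of stimuli and noiseless responses.

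### The Informations Are Different

Write $h$ for differential entropy and $\mathcal J(\mu)=\int|\nabla\log\mu|^2d\mu$. We use two standard inequalities for laws on $\mathbb R^D$ with finite second moments:
$$h(\mu)\ge\frac D2\log\frac{2\pi eD}{\mathcal J(\mu)},\qquad h(\mu')-h(\mu)\le\sqrt{\mathcal J(\mu)}\;\mathsf W_2(\mu,\mu').\tag{23}$$
The first is Stam's inequality [18]. The second is the HWI inequality [19, Cor. 20.13], in which $\mathsf W_2$ is the quadratic Wasserstein distance. By the Poincaré inequality and the Gaussian entropy bound, $0\le I\le\frac M2\log(1+J)$ on $\mathcal F_M(J)$. Events of prior probability $o(1)$ may therefore be ignored.

*Prior 0.* By (19), with high probability the first sum in (20), call it $g$, depends on a subvector $S^\circ$ of dimension $D\le3b\delta_0\theta M$. The posterior of $S^\circ$ given $g(S^\circ)+Z$ has expected Fisher information $D+\mathbb E\|\nabla g\|_F^2\le D+JM$. Stam's and Jensen's inequalities give Efroimovich's bound
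$$I(S^\circ;g(S^\circ)+Z)\le\frac D2\log\Bigl(1+\frac{JM}D\Bigr).$$
By data processing, this also bounds $I(S^\circ;R)$. Moreover, $I(S;R|S^\circ)\le2\theta M$ with high probability. Therefore
$$\limsup\frac{\mathbb E_0I}M\le2\theta+\frac{3b\delta_0\theta}2\log\Bigl(1+\frac J{3b\delta_0\theta}\Bigr).\tag{24}$$

*Prior 1.* Let $N_1$ count the indices with $a_j=\theta/M$, and put $\delta_1=N_1\theta/M$. With high probability, $(1-3\theta)\delta_0\le\delta_1\le\delta_0$. Conditioning on all stimulus blocks other than these $N_1$ can only reduce the information.

What remains is the channel $Az+Z$, where $z$ stacks the vectors $\sqrt b\,z_j$. Under the prior, $A$ is an $M\times bN_1$ matrix with independent $\mathcal N(0,\theta/(Mb))$ entries.

Let $\xi$ stack the corresponding unnormalized Gaussian blocks. Each block satisfies
$$\mathbb E\bigl(\sqrt b-|\xi_j|\bigr)^2\le\mathbb E\bigl(b-|\xi_j|^2\bigr)^2/b=2,$$
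so $\mathbb E|A(z-\xi)|^2\le2\delta M/b$. Given $A$, the law of $Az+Z$ has Fisher information at most $M$. By (23), replacing $z$ by $\xi$ increases the mean information by at most $M\sqrt{2\delta/b}$.

The information for $\xi$ is $\frac12\log\det(I_M+AA^T)$. It differs from $\frac M2\log(1+\delta_1)$ by at most $\frac12\sqrt M\,\|AA^T-\delta_1I_M\|_F$, and
$$\mathbb E\|AA^T-\delta_1I_M\|_F^2=(M+1)\delta_1\theta/b.$$
Consequently,
$$\liminf\frac{\mathbb E_1I}M\ge\frac12\log\bigl(1+(1-3\theta)\delta_0\bigr)-3\sqrt{\delta/b}.\tag{25}$$

### Conclusion of the Proof

Clipping an estimate $\tilde I$ to $[0,\frac M2\log(1+J)]$ does not increase its error. After clipping, (22) gives $\mathbb E_1\tilde I-\mathbb E_0\tilde I=o(M)$. Hence
$$\mathbb E_0|\tilde I-I|+\mathbb E_1|\tilde I-I|\ge\mathbb E_1I-\mathbb E_0I-o(M).$$
Insert (24) and (25). Let $\theta\to0$, then $b\to\infty$, and then $\delta_0\to\delta$. This gives $\liminf\mathcal E^*\ge\frac14\log(1+\delta)$ and proves Theorem 2.

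For Remark 2, the second-moment bound, Cauchy–Schwarz, and (22) give $\mathbb E_1\tilde I-\mathbb E_0\tilde I=o(M)$ without clipping. Nonnegative bias then implies $\mathbb E_0(\tilde I-I)\ge\mathbb E_1I-\mathbb E_0I-o(M)$, and the same limits apply. ∎

## Appendix IV: Proofs of Theorems 3 and 4

### Proof of Theorem 3

Use counting measure, and let $Q_0$ be uniform. Take $g$ as in (13). Let $Q(\cdot|s)$ have independent coordinates with firing probabilities $\delta+(1-2\delta)\sin^2(g_m(s)/2)$.

For neuron $m$, compare the true law $P$ at $S$ with the model law $P'$ at $S'$. Passing through the Bernoulli law with parameter $\sin^2(g_m(S')/2)$ gives
$$\sum_y\bigl(\sqrt{P(y)}-\sqrt{P'(y)}\bigr)^2\le\tfrac12\bigl(f_m(S)-g_m(S')\bigr)^2+4\delta.$$
We have $P/P'\le1/\delta$, and $z\log z-z+1\le C\log(1/\delta)(\sqrt z-1)^2$ on $[0,1/\delta]$. By (13), the right side of (6) is therefore at most $CM\delta\log(1/\delta)+o(M)$.

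Since $\mathbb E|g|^2\le\pi^2M$, we may choose $G$ and the net as in the proof of Theorem 1. Moving $v(c)$ by $M^{-1/2}$ changes each log probability by $O(1/\delta)$. Lemma 1 thus applies with $\beta=CM\delta\log(1/\delta)+o(M)$, $\log|\mathcal Q|=o(MK)$, and $\sigma=O(M)$.

For a Bernoulli law $P$ and its histogram $\hat P$ from $n$ trials,
$$0\le H(P)-\mathbb EH(\hat P)=\mathbb E\,\mathbb D(\hat P\|P)\le\mathbb E\,\chi^2(\hat P\|P)\le1/n.$$
The noise entropy estimate therefore has bias between $-M/n$ and zero. Its standard deviation is at most $M/\sqrt K$. Combining these bounds proves the theorem. ∎

### Proof of Theorem 4

Fix $\varepsilon\in(0,1)$. Consider the one-dimensional density $Q_0$ of Appendix II together with the densities $\mathcal N(i\varepsilon,1)$ for integers $|i|\le\varepsilon^{-2}+1$. Choose a finite set of strictly positive weight vectors such that every probability vector is coordinatewise at most $e^\varepsilon$ times one of them. Let the list consist of the resulting mixtures.

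For neuron $m$, assign a stimulus to the nearest Gaussian component if $|f_m(s)|\le1/\varepsilon$, and to $Q_0$ otherwise. By convexity and (12), the divergence from this neuron's response law to some member of the list is at most
$$\varepsilon+\varepsilon^2/2+C\,\mathbb E\bigl[\log(e+1+f_m^2)\,1\{|f_m|>1/\varepsilon\}\bigr]\le C\varepsilon(1+\mathbb Ef_m^2).$$
The standard deviations in Lemma 1 are at most $C_\varepsilon(1+\mathbb Ef_m^2)$.

Apply that lemma to each neuron and sum, using $\sum_m\mathbb Ef_m^2\le(1+J)M$. The mean error for $I_\Sigma$ is at most $(2+J)M(C\varepsilon+C_\varepsilon/\sqrt K)$. Letting $\varepsilon\to0$ slowly makes this $o(M)$. Estimates of $I$ and of $I_\Sigma-I$ can therefore be converted into each other at a cost of $o(M)$, in either observation model. ∎
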